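# Optimal finite closures of the Monte Carlo dynamical equations in the spherical Sherrington-Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many order parameters are needed to close the $N=\infty$ Monte Carlo equations of the spherical Sherrington-Kirkpatrick model. Fix the step size and a temperature $0<T<1$, and allow every initial state that a thermal history can prepare. The best prediction of the energy from $n$ continuous order parameters then has worst-case error $\exp[-(\pi+o(1))\sqrt{2n}]$ over all times. An explicit system of $n$ oscillators attains this error, while the first $n$ moments leave an error of at least $n^{-4-o(1)}$. If the step size and the temperature may vary in time without bounds, no finite set of continuous order parameters has a smaller worst-case error than a constant guess.

## I. Introduction

A glass remembers how it was prepared, and two samples with the same energy may relax differently. It is nevertheless common to describe the relaxation by a few variables, such as the energy and an effective temperature. Solvable models allow one to ask how many such variables are necessary.

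The spherical Sherrington-Kirkpatrick (SK) model is the natural place to start, since its Langevin dynamics is well understood [1]. Bonilla, Padilla, Parisi and Ritort [2], in a paper which we call I, reduced its Monte Carlo dynamics to one nonlinear equation for a generating function. At zero temperature they approximated this equation by a single oscillator. They asked for a systematic closure which avoids the full generating function.

Related work includes the closure scheme of Coolen and Sherrington [3], which was tested on a solvable model in [4] and found to miss the long-time behavior. For spherical Langevin dynamics there are differential inequalities for a few observables [5] and, in the asymmetric case, an autonomous spectral description [6]. For linear problems, errors of the form $e^{-c\sqrt n}$ are classical in rational approximation [7] and in approximation by sums of exponentials [8]. We know of no lower bound covering arbitrary order parameters in a spin glass, and of no finite closure of the equation of I with an error controlled at all times.

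Here we obtain both, with matching exponents, for fixed parameters with $0<T<1$ and for thermally prepared initial states. Accuracy $\varepsilon$ requires $(1+o(1))\log^2(1/\varepsilon)/2\pi^2$ continuous order parameters, and that many suffice.

Several tools are borrowed. The Borsuk-Ulam argument for continuous parameters is that of DeVore, Howard and Micchelli [9], and total positivity is standard in the theory of widths [10]. The tapered distribution of eigenvalues follows an idea of Trefethen, Nakatsukasa and Weideman [11]. The entropy estimate adapts one of Jourdain, Lelièvre and Miasojedow [12].

Section II recalls the equations and states the results. Section III constructs the closure and Section IV proves the lower bounds. Conclusions follow, and two lemmas are proved in the Appendices.

## II. The Monte Carlo equations: a reminder

### A. The generating function in spectral form

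The Hamiltonian is $-\sum_{i<j}J_{ij}\sigma_i\sigma_j$, with $\sum_i\sigma_i^2=N$ and Gaussian couplings of variance $1/N$. A move displaces every spin by a Gaussian amount of size $\rho/\sqrt N$ and is accepted by the Metropolis rule at temperature $T=1/\beta$. One unit of time is $N$ moves. All our results concern the equation obtained in I for $N=\infty$.

We label an eigenvalue $\lambda$ of $J$ by $\kappa=2-\lambda$, so that the semicircle law is
$$w(d\kappa)=\frac{\sqrt{\kappa(4-\kappa)}}{2\pi}\,d\kappa .$$
The state is the probability measure $\nu$ which gives weight $\sigma_\lambda^2/N$ to each mode. The generating function of I is $\int e^{x\lambda}d\nu$, with moments $h_j=\int\lambda^jd\nu$. If $E$ is the energy per spin, we put
$$h=h_1=-2E,\qquad k=\int\kappa\,d\nu=2-h,\qquad B=h_2-h^2 .$$

A proposed energy change $\Delta$ is Gaussian with mean $\rho^2h/2$ and variance $\rho^2B$. The rate $A_+$ of accepted uphill moves and the acceptance rate $A$ are
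$$A_+=e^{\rho^2\beta(\beta B-h)/2}\,\Phi\Big(\frac{\rho h}{2\sqrt B}-\rho\beta\sqrt B\Big),\qquad A=A_++\Phi\Big(-\frac{\rho h}{2\sqrt B}\Big),$$
where $\Phi$ is the normal distribution function (see Appendix A of I). The equation of I is
$$\partial_t\nu=a\,(k-\kappa)\nu+\rho^2A\,(w-\nu),\qquad a=2\rho^2\beta A_+ .\tag{1}$$

We introduce the internal time $\tau=\int_0^t a\,dt'$ and the effective temperature $\Theta=\rho^2A/a\ge T/2$. A dot denotes $d/d\tau$. With $X=\exp\int_0^\tau(\Theta-k)$, Eq. (1) becomes
$$X(\tau)\nu(\tau)=e^{-\tau\kappa}\nu(0)+\int_0^\tau \Theta(s)X(s)\,e^{-(\tau-s)\kappa}w\,ds .\tag{2}$$

### B. Prepared states

Let $f(s)=\int e^{-s\kappa}dw$. The state of age $s$ is $\nu_s=e^{-s\kappa}w/f(s)$. Thus $\nu_0=w$ is a random configuration and $\nu_\infty=\delta_0$ is the ground state. We call $\nu$ *prepared* if
$$\nu=\int_{[0,\infty]}\nu_s\,P(ds)$$
for a probability measure $P$. By uniqueness of Laplace transforms and compactness, $P$ is a weakly continuous function of $\nu$.

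Equation (2) shows that prepared states stay prepared, even when $\rho$ and $T$ depend on time. We show in Section IV D that they form exactly the closure of the set of states reachable from $w$. For $T<1$ they include the equilibrium state $\nu^{eq}=(1-T)\delta_0+Tw/\kappa$.

Every $\nu_s$ has $h\ge0$. It also has $h_2\geq1$, because $w$ is even in $\lambda$ and both $\lambda^2$ and $\cosh s\lambda$ increase with $|\lambda|$. The first two moments of a prepared state therefore lie in the compact convex set
$$\mathcal D=\{h\ge0,\ \max(h^2,\tfrac12)\le h_2\le4\}.$$
On $\mathcal D$ the coefficients $a$ and $A$ are smooth and positive. Hence the right side of (1) is Lipschitz in total variation, and the solution is unique and global.

We write $\langle s\rangle=1+s$. The positive constants $c,C$ depend only on $\rho$ and $T$ unless indicated. The square-root edge of $w$ gives
$$f(s)\asymp\langle s\rangle^{-3/2},\qquad k_j(s):=\int\kappa^jd\nu_s\asymp\langle s\rangle^{-j}\quad(j=1,2),$$
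and the $k_j$ are decreasing. The Laplace transform of the initial state is $Z(\tau)=\int e^{-\tau\kappa}d\nu(0)=\int Z_s(\tau)P(ds)$, where
$$Z_s(\tau)=\frac{f(s+\tau)}{f(s)}=e^{-\int_0^{\tau}k_1(s+u)du},\qquad \partial_\tau^jZ_s=(-1)^jk_j(s+\tau)Z_s ,\tag{3}$$
and $Z_\infty=1$. Consequently, for every prepared state and $s\le\tau$,
$$|\dot Z|+|\ddot Z|\le \frac{CZ}{\langle\tau\rangle},\qquad \frac{Z(s)}{Z(\tau)}\le\frac{f(s)}{f(\tau)}\le C\frac{\langle\tau\rangle^{3/2}}{\langle s\rangle^{3/2}} .\tag{4}$$

### C. Closures and their error

A *closure with $n$ order parameters* consists of a map $\Omega$ from prepared states to $\mathbb R^n$, continuous in total variation, and a prediction $\hat E(\Omega(\nu(0)),t)$. The function $\hat E$ is arbitrary, so any closed system of evolution equations for $\Omega$ is allowed. Some continuity of $\Omega$ is needed, since otherwise one real number could encode the whole state.

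The error of a closure is the supremum of $|E(t)-\hat E|$ over prepared initial states and $t\ge0$. Let $\mathcal E_n$ be the infimum of this error over all closures with $n$ order parameters.

**Theorem 1.** *For fixed $\rho>0$ and $0<T<1$,*
$$\mathcal E_n=\exp\big[-(\pi+o(1))\sqrt{2n}\big]\qquad(n\to\infty).$$
*The upper bound is attained by the autonomous system (13) below.*

**Theorem 2.** *For the same parameters, every closure with $\Omega=(h_1,\dots,h_n)$ has error at least $n^{-4-o(1)}$.*

**Theorem 3.** *Let two distinct prepared states and $0<\eta<1$ be given. There is a protocol of two stages, each with constant positive $\rho$ and $T$, after which their energies differ by more than $1-\eta$. Consequently, if $\rho$ and $T$ are unrestricted, every prediction from the protocol and finitely many continuous order parameters has worst-case error at least $1/2$.*

Prepared states have $-1\le E\le0$, so the constant guess $-1/2$ already has error $1/2$.

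## III. The oscillator approach

Until Section IV D we fix $\rho>0$ and $0<T<1$.

### A. The effective temperature

Put $h_*=2-T$. We use on $\mathcal D$ the affine coordinates
$$y_1=k-T,\qquad y_2=\int\kappa^2d\nu-Tk-Th_* ,$$
which vanish at equilibrium. Let $\zeta=B-Th=y_2-y_1^2$.

Lemma 1 of [12], with its variables $(a,b,\ell)$ set equal to $(\beta^2B,\beta h,\rho)$, says that
$$\operatorname{sign}(\Theta-T)=\operatorname{sign}\zeta,\qquad B-\Theta h=\gamma\zeta ,\tag{5}$$
where $\gamma$ is continuous and positive on $\mathcal D$. Thus $(\Theta-T)h=(1-\gamma)\zeta$. Since $\zeta\ge3/16$ when $h\le1/4$, it follows that $|\Theta-T|\le C|\zeta|$ on $\mathcal D$. Expanding (5) at $y=0$ gives
$$\Theta=T+\phi y_2+O(|y|^2),\qquad 0\le\phi h_*=1-\gamma(0)<1 .\tag{6}$$

Let $Y=Xy$ and $q=(\Theta-T)X$, and let $*$ denote convolution on $[0,\tau]$. The total mass of (2), and the time derivatives of its mass and first moment, give
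$$X=r+f*(TX+q),\qquad \dot X=q-Y_1,\qquad \dot Y_1=h_*q-Y_2 ,\tag{7}$$
with $r=Z$. These equations are linear. The Metropolis rule enters only through the dependence of $q$ on $X$ and $Y$. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $Z$ belong to a prepared state, and let $\omega$ be either $Z$ or $Z/\langle\tau\rangle$. Suppose that (7) holds on an interval starting at $0$, with*
$$|r|\le D\langle\tau\rangle\omega,\qquad |\dot r|+|\ddot r|\le D\omega .$$
*Let $Q$ be either $q$ or $q-\phi Y_2$. Then*
$$|X|\le CD\langle\tau\rangle\omega+C\langle\cdot\rangle^{-3/2}*|Q|,\qquad |Y|\le CD\omega+C\langle\cdot\rangle^{-5/2}*|Q| .$$

We use it with two elementary facts. First, since $\langle\tau\rangle\le\langle s\rangle+\langle\tau-s\rangle$,
$$\Big(\frac{\langle\tau\rangle}{\langle s\rangle\langle\tau-s\rangle}\Big)^p\le C\,\mathcal K(\tau,s),\qquad \mathcal K=\langle s\rangle^{-3/2}+\langle\tau-s\rangle^{-3/2},\tag{8}$$
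for $p=3/2$ and $p=5/2$. Second, for continuous $u\ge0$ and $\|b\|_{L^2}\le C$,
$$u(\tau)\le D+C\int_0^\tau\mathcal K(\tau,s)|b(s)|u(s)\,ds\quad\Longrightarrow\quad u\le C'D .\tag{9}$$
Indeed, Cauchy-Schwarz gives $u^2\le2D^2+C\int_0^\tau b^2u^2$, and Gronwall's inequality applies.

### B. Relaxation to equilibrium

We claim that, uniformly over prepared initial states,
$$Z\le X\le CZ,\qquad |y(\tau)|\le C/\langle\tau\rangle .\tag{10}$$

Let $g$ be the density with respect to $w$ of the absolutely continuous part of $\nu$. It obeys $\dot g=(k-\Theta-\kappa)g+\Theta$, so $g\ge c$ for $\tau\ge1$. The free energy
$$\mathcal F=k-T\int\log g\,dw$$
is therefore at most $C$ at $\tau=1$. It is nonnegative by Jensen's inequality.

Put $I=\int dw/g-1=\int(dw/d\nu-1)^2d\nu$. Since $h=\int(\kappa-k)(dw/d\nu-1)\,d\nu$, we have $h^2\le BI$. Using $\dot k=-B+\Theta h$ and (5),
$$\dot{\mathcal F}=-B+\Theta h+Th-T\Theta I\le-\frac{(B-\Theta h)(B-Th)}{B}\le-c\zeta^2 .$$
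Hence $\|\zeta\|_{L^2}\le C$.

Apply Lemma 1 with $\omega=Z/\langle\tau\rangle$ and $Q=q$, so that $|Q|\le C|\zeta|X$. By (4), (8) and (9), with $u=X/Z$ and $b=\zeta$, we get $X\le CZ$. The inequality $X\ge Z$ is immediate from (2).

Now divide the bound on $Y$ by $Z$ and split the convolution at $\tau/2$. Using (4), we find
$$|y|\le C\langle\tau\rangle^{-1}+C\langle\cdot\rangle^{-5/2}*|\zeta| .$$
Young's inequality gives $\|y\|_{L^2}\le C$.

Finally, apply Lemma 1 with the same $\omega$ and $Q=q-\phi Y_2$. By (6), $|Q|\le C|y||Y|$. Then (8) and (9), with $u=|Y|/\omega$ and $b=|y|$, give $|Y|\le C\omega$. This proves (10).

### C. Closed equations for $n$ oscillators

We replace $w$ by a probability measure $\tilde w=\sum_{i=1}^nw_i\delta_{\kappa_i}$ on $(0,4)$ with mean $2$. A tilde marks quantities built from $\tilde w$. In particular $\tilde\nu_\infty$ is the point mass at the smallest $\kappa_i$. We measure the mismatch of the two spectra by
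$$\varepsilon=\max_{j=1,2}\ \sup_{s\ge0}|\tilde k_j(s)-k_j(s)| .\tag{11}$$

**Lemma 2.** *There are such measures with at most $n$ atoms and $\varepsilon\le\exp[-(\pi-o(1))\sqrt{2n}]$.*

The construction is given in Appendix B. As order parameters we take
$$m_i=\int\tilde\nu_s(\{\kappa_i\})\,P(ds),\tag{12}$$
which are continuous affine functions of $\nu$. For a random configuration, $m_i=w_i$. We evolve them by
$$\frac{dm_i}{dt}=a\,(\tilde k-\kappa_i)m_i+\rho^2A\,(w_i-m_i),\qquad \tilde k=\sum_i\kappa_im_i ,\tag{13}$$
with $a$ and $A$ evaluated at the mean and variance of $\sum_im_i\delta_{\kappa_i}$. The prediction is $\hat E=\tilde k/2-1$.

We show that the error of this closure is at most $C\varepsilon$. With Lemma 2, this is the upper bound of Theorem 1. We may assume $\varepsilon$ small. By the analogue of (2), the reduced state is always a mixture of the $\tilde\nu_s$. It thus has $\tilde h\ge0$ and $\tilde h_2\ge1-5\varepsilon$, so its moments stay in $\mathcal D$.

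*Internal times up to $c/\varepsilon$.* For $\tau\le1/\varepsilon$, Eqs. (3) and (11) give $\tilde Z\ge Z/e$ and
$$|\tilde Z-Z|\le C\varepsilon\tau Z,\qquad |\partial_\tau^j(\tilde Z-Z)|\le C\varepsilon Z\quad(j=1,2).\tag{14}$$
The second bound uses $\tau k_j(s+\tau)\le C$. The same bounds hold for $f$, which is the case $P=\delta_0$.

The differences $\delta X=\tilde X-X$, $\delta Y$ and $\delta q$, taken at equal internal times, satisfy (7) with
$$r=\tilde Z-Z+(\tilde f-f)*(\tilde\Theta\tilde X).$$
Put
$$u=\frac{|\delta X|}{\langle\tau\rangle Z}+\frac{|\delta Y|}{Z},$$
so that $u(0)\le C\varepsilon$. Let $\tau_1\le1/\varepsilon$ be the largest time up to which $\langle\tau\rangle u\le1$. On $[0,\tau_1]$, Eq. (10) gives $Z/e\le\tilde X\le CZ$ and $|\tilde y|\le C/\langle\tau\rangle$.

The function $\tilde f-f$ and its derivative vanish at $0$, because $w$ and $\tilde w$ have the same mass and mean. Also $f*Z\le CZ$ by (4) and (8). Hence (14) yields
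$$|r|\le C\varepsilon\langle\tau\rangle Z,\qquad |\dot r|+|\ddot r|\le C\varepsilon Z .$$

Regard $Q=q-\phi Y_2$ as a function of $(X,Y)$. It is homogeneous of degree one, and (6) gives $\partial_XQ=O(|y|^2)$ and $\partial_YQ=O(|y|)$. Along the segment from $(X,Y)$ to $(\tilde X,\tilde Y)$ the ratio $Y/X$ stays between $y$ and $\tilde y$. Therefore $|\delta Q|\le CuZ/\langle\tau\rangle$.

Lemma 1 with $\omega=Z$, followed by (8) and (9) with $b=\langle s\rangle^{-1}$, now gives $u\le C\varepsilon$ on $[0,\tau_1]$. By continuity $\tau_1\ge c/\varepsilon$. Since $\tilde y-y=(\delta Y-y\,\delta X)/\tilde X$, we obtain
$$|\tilde y(\tau)-y(\tau)|\le C\varepsilon\qquad(\tau\le c/\varepsilon).\tag{15}$$

*Later internal times.* Let $\tau\ge c/\varepsilon$. The reduced state at time $\tau-c/\varepsilon$ is a mixture of the $\tilde\nu_s$, so it is the image under (12) of some prepared state. Applying (10) and (15) from that state gives $|\tilde y(\tau)|\le C\varepsilon$. Hence $|\tilde y|\le C(\varepsilon+\langle\tau\rangle^{-1})$ at all times.

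*Monte Carlo time.* Both clocks $\tau(t)$ and $\tilde\tau(t)$ are comparable to $t$. While both are below $c/\varepsilon$, Eq. (15) and $dt=d\tau/a$ give $|\tau-\tilde\tau|\le C\varepsilon t$. Since $|\dot k|=\gamma|\zeta|\le C/\langle\tau\rangle$, this shift changes $k$ by at most $C\varepsilon$. Once either clock exceeds $c/\varepsilon$, both $y$ and $\tilde y$ are $O(\varepsilon)$. In both cases $|E(t)-\hat E|\le C\varepsilon$. ∎

## IV. Analysis of general closures

### A. Recovering the initial state from the energy

The lower bounds rest on the fact that the energy curve determines $Z$ stably.

**Lemma 3.** *There is $\eta_0>0$ with the following property. Take two initial states of the form $(1-\eta_0)\nu^{eq}+\eta_0\nu$, with $\nu$ prepared. If their energies differ by at most $\varepsilon\le1$ at all times, then for every $\alpha\in(0,1)$ their Laplace transforms satisfy*
$$|Z(\tau)-Z'(\tau)|\le C_\alpha\varepsilon^{\alpha}\langle\tau\rangle\qquad(\tau\ge0).$$

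*Proof.* By (5), the smooth map $y\mapsto(k,dk/dt)=(k,-a\gamma\zeta)$ has an invertible derivative at $y=0$. It is therefore bi-Lipschitz on a neighborhood $\mathcal U$ of $0$. By (10), every trajectory lies in $\mathcal U$ after a fixed time. For small $\eta_0$ the two trajectories also lie in $\mathcal U$ before that time, since they start close to the stationary state $\nu^{eq}$.

By (1), each time derivative of $k$ is uniformly bounded. Apply the Landau-Kolmogorov inequality on the half-line,
$$\|\partial_t v\|_\infty\le C_l\|v\|_\infty^{1-1/l}\|\partial_t^lv\|_\infty^{1/l},$$
to $v=k-k'$ with $l$ large. It shows that $|y-y'|\le\varepsilon_1:=C_\alpha\varepsilon^\alpha$ at equal Monte Carlo times.

The total mass of (2) can be written
$$Z(\tau(t))=X(t)-\int_0^tf\big(\tau(t)-\tau(s)\big)\,\rho^2A(s)X(s)\,ds .$$
Here $X\le C$ and $d\log X/dt=\rho^2A-ak$, so $|X-X'|\le C\varepsilon_1t$. The two arguments of $f$ are comparable to $t-s$ and differ by at most $C\varepsilon_1(t-s)$. Since $f$ and $s|\dot f(s)|$ are integrable, the two right sides differ by at most $C\varepsilon_1\langle t\rangle$. Finally, $Z'$ is Lipschitz and $|\tau(t)-\tau'(t)|\le C\varepsilon_1t$. ∎

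### B. Arbitrary order parameters

We prove the lower bound of Theorem 1. Put $d=n+2$, define $\Lambda>1$ by $\Lambda-\log\Lambda=\pi\sqrt{2d}$, and let $L=e^\Lambda$.

*An oscillating function.* On the plane cut along $(-\infty,-\Lambda]$ define
$$\xi(z)=\Big(\frac{\sqrt{z+\Lambda}}{\sqrt{z+\Lambda}+\sqrt L}\Big)^2,\qquad F(z)=\xi\cos\frac{(\log\xi)^2}{2\pi}.$$
We have $|\xi|<1$ and $|\arg\xi|<\pi$. The imaginary part of the argument of the cosine is thus at most $\log(1/|\xi|)$ in modulus, so $|F|\le1$. Moreover $|F-1|\le C\sqrt{L/|z|}$. Cauchy's formula around the cut gives
$$F(\tau)=1+\int_\Lambda^\infty\frac{s}{s+\tau}\,\chi(s)\frac{ds}s,\qquad \int_\Lambda^\infty|\chi(s)|\frac{ds}s\le C\Lambda ,\tag{16}$$
where $\chi(s)=-\pi^{-1}\operatorname{Im}F(-s+i0)$.

On $[0,\infty)$ the function $\xi$ increases from a value below $\Lambda/L=e^{-\pi\sqrt{2d}}$ to $1$. So there are $\tau_1>\dots>\tau_d>0$ with $\xi(\tau_i)=e^{-\pi\sqrt{2i}}$. These values are below $1/4$, whence $\tau_i+\Lambda\le L$ and
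$$(-1)^iF(\tau_i)=\xi(\tau_i)\ge\frac{\langle\tau_i\rangle}{4L}.\tag{17}$$

*Passing to ages.* Consider on $[0,4]$ the measure $\mu_s=se^{-s\kappa}\operatorname{erf}\big(\sqrt{s(4-\kappa)}\big)d\kappa$. Its density with respect to $w$ is
$$2\sqrt\pi\,s\,\kappa^{-1/2}\int_0^se^{-(s-v)\kappa}e^{-4v}v^{-1/2}dv ,$$
which is a positive mixture of decaying exponentials in $\kappa$. Hence $\mu_s$ is a positive mixture of states of finite age, with total weight at most $1$. Splitting at $\kappa=2$ shows that its Laplace transform is within $2e^{-2s}$ of $s/(s+\tau)$.

Substitute this transform in (16), and replace the constant $1$ by $Z_s$ with $s$ very large. The values at the $\tau_i$ change by $O(\Lambda L^{-2})$. For large $n$, Eq. (17) then provides a signed measure $S$ on finite ages such that
$$\|S\|\le C\Lambda,\qquad b_i:=\int Z_s(\tau_i)\,S(ds),\qquad (-1)^ib_i\ge\frac{\langle\tau_i\rangle}{8L}.$$

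By Carathéodory's theorem we may take $S$ finitely supported, with the same $b_i$ and no larger norm. If more than $d$ atoms remain, their vectors $(Z_s(\tau_i))_i$ are linearly dependent. Moving the weights along this dependence, in a direction which does not increase the norm, removes an atom. Thus we may write $S=\sum_{j=1}^dc_j\delta_{s_j}$ with $s_1>\dots>s_d$, allowing zero weights.

*Total positivity.* Let $M_{ij}=Z_{s_j}(\tau_i)$, so that $Mc=b$. We have $f(\tau_i+s_j)=\int e^{-\tau_i\kappa}e^{-s_j\kappa}dw$. By the Cauchy-Binet formula, each minor of this matrix is the integral of a product of two generalized Vandermonde determinants of the same sign. All minors of $M$ are therefore positive, and $(M^{-1})_{ji}$ has sign $(-1)^{i+j}$.

Since the $b_i$ alternate in sign, $|c_j|=\sum_i|(M^{-1})_{ji}||b_i|$. It follows that every $v\in\mathbb R^d$ satisfies
$$\|v\|_1\le\|c\|_1\max_i\frac{|(Mv)_i|}{|b_i|}\le C\Lambda L\max_i\frac{|(Mv)_i|}{\langle\tau_i\rangle}.\tag{18}$$

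*Two states with equal order parameters.* The vectors with $\|v\|_1=1$ and $\sum_jv_j=0$ form a sphere of dimension $n$. To each we associate the prepared state
$$\nu^v=(1-\eta_0)\nu^{eq}+\frac{\eta_0}d\sum_j(1+v_j)\nu_{s_j}.$$
By the Borsuk-Ulam theorem, $\Omega(\nu^v)=\Omega(\nu^{-v})$ for some $v$. The closure makes the same prediction for these two states. If its error is $\mathcal E\le1/2$, their energies differ by at most $2\mathcal E$ at all times.

Their Laplace transforms differ at $\tau_i$ by $2\eta_0(Mv)_i/d$. Lemma 3 and (18) give
$$C_\alpha(2\mathcal E)^\alpha\ge\frac{c}{d\Lambda L}.$$
Since $\log(d\Lambda L)=\pi\sqrt{2n}+O(\log n)$ and $\alpha<1$ is arbitrary, Theorem 1 follows. ∎

### C. Truncating the hierarchy of moments

We prove Theorem 2. For $0\le u<1$ consider the state
$$\nu^{[u]}=\frac{1-u^2}{\big((1-u)^2+u\kappa\big)^2}\,w=\sum_{j\ge0}(j+1)u^jU_j(\lambda/2)\,w ,$$
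where the Chebyshev polynomials $U_j(\lambda/2)$ are orthonormal for $w$. Put $\nu^{[1]}=\delta_0$. These states are prepared, since the density is completely monotone in $\kappa$. Because $U_j(1)=j+1$, the moment $h_j$ of $\nu^{[u]}$ is a polynomial of degree $j$ in $u$ on all of $[0,1]$.

Let $u_0,\dots,u_n$ be the Chebyshev extremal points of $[0,1-n^{-2}]$, and let $c_j$ be the values at $u=1$ of their Lagrange polynomials. The $c_j$ alternate in sign, so
$$\sum_j|c_j|=\cosh\Big(n\operatorname{arcosh}\frac{n^2+1}{n^2-1}\Big)\le C .$$
The signed measure $\nu^{[1]}-\sum_jc_j\nu^{[u_j]}$ has vanishing moments of orders $0,\dots,n$. Collecting terms by sign, we write it as $c_*(\nu^+-\nu^-)$, with $\nu^\pm$ prepared and $1\le c_*\le C$.

Each $\nu^{[u_j]}$ has density at most $2n^6$ with respect to $w$. The Laplace transform of the signed measure is thus at least $1-Cn^6f(\tau)$, which exceeds $1/2$ at $\tau=C'n^4$.

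The two states $(1-\eta_0)\nu^{eq}+\eta_0\nu^\pm$ have the same first $n$ moments. By Lemma 3, the supremum $\varepsilon$ of the difference of their energies satisfies $C_\alpha\varepsilon^\alpha\ge n^{-4}$ for every $\alpha<1$. Any common prediction has error at least $\varepsilon/2$. ∎

### D. Time-dependent parameters

Equation (1) has two limiting flows. In each limit the vector field converges in total variation, uniformly on prepared states, to a Lipschitz field. Trajectories therefore converge on bounded intervals of the rescaled time.

*Small steps.* Let $\rho\to0$ with $\beta=\rho^{-1/2}$, and use the time $t'=\rho^2\beta t$. We have $\|(k-\kappa)\nu\|\le\sqrt B$ and $|2A_+-1|\sqrt B=O(\rho+\beta\rho)$. The limit is
$$\partial_{t'}\nu=(k-\kappa)\nu ,\tag{19}$$
which multiplies $\nu$ by $e^{-t'\kappa}$ and normalizes it.

*Large steps.* Let $\rho\to\infty$ with $\beta=2K/\rho^2$ for fixed $K>0$, and use the time $t'=\rho^2t$. Then $\beta\Delta$ has mean $Kh$ and vanishing variance, and $a/\rho^2\to0$. The limit is
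$$\partial_{t'}\nu=e^{-Kh}(w-\nu),\qquad \partial_{t'}h=-he^{-Kh}.\tag{20}$$

The first flow increases all ages and the second mixes in any chosen fraction of age zero. Alternating them from $w$ produces every finite mixture of finite ages. This proves the characterization of prepared states announced in Section II B.

To prove Theorem 3, first run (19) on both states. Then $k=-\partial_{t'}\log Z(t')$ is analytic in $t'>0$ and tends to zero. The two functions $k$ are not identical, since the states differ. We can therefore stop at a time of order $1/\eta$ with $2-\eta/2<h<h'$, after relabeling the states if necessary.

Next run (20). The first state falls from $h$ to $\eta/2$ in a time at most $4e^{Kh}/\eta$. The second needs a time at least $\frac14(h'-h)e^{K(h+h')/2}$ to fall from $h'$ to $h$. For large $K$ the second time is the longer one, so the energies come to differ by more than $1-\eta/2$. Finite parameters close enough to the two limits give a difference above $1-\eta$.

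By the Borsuk-Ulam argument above, every continuous $\Omega$ with values in $\mathbb R^n$ identifies two distinct prepared states. Letting $\eta\to0$ gives the last assertion of Theorem 3. ∎

This amplification comes from the dependence of the acceptance rate on the state, and it takes an internal time of only $O(1/\eta)$. In Langevin dynamics $\Theta(\tau)$ is prescribed. The ratios $\tilde Z_s/Z_s$ lie between $e^{-\varepsilon\tau}$ and $e^{\varepsilon\tau}$, and by positivity of (2) so does $\tilde X/X$. The oscillators then reproduce $k$ within $\varepsilon+2(e^{2\varepsilon\tau}-1)$ for every temperature protocol.

## V. Conclusions

For fixed parameters with $0<T<1$ and prepared initial states, the generating function of I can be replaced by $(1+o(1))\log^2(1/\varepsilon)/2\pi^2$ oscillators, with error $\varepsilon$ in the energy at all times. No choice of continuous order parameters improves the leading constant, which depends neither on $T$ nor on $\rho$. A closure by the first moments needs at least $\varepsilon^{-1/4+o(1)}$ of them. With unrestricted protocols, the Metropolis rule can turn any difference between two prepared states into a macroscopic one.

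Three questions remain. The proof of Theorem 1 does not cover $T\ge1$ or $T=0$, the case in which the adiabatic approximation of I was proposed. Theorem 3 uses unbounded parameters, and we do not know whether long protocols with bounded parameters have the same effect. Finally, we have only asked a closure to predict the energy, and the correlation and response functions may require more variables.

## Appendix A: The linear equations

We prove Lemma 1. The Laplace transform $G(z)$ of $f$ is the Stieltjes transform of the semicircle law and satisfies $G+1/G=z+2$. Define
$$R(\tau)=\int\frac{e^{-\tau\kappa}\,dw}{(1-T)^2+T\kappa}.$$
Partial fractions, together with $G((1-T)^2/T)=T$, show that its Laplace transform is
$$\frac{G}{1-TG}=\frac1{z+h_*-G}.$$
Hence $R(0)=1$ and $\dot R(0)=-h_*$. Moreover $R$ is completely monotone, and $|\partial_\tau^jR|\le C\langle\tau\rangle^{-3/2-j}$ for $j\le2$.

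With $X^0=r+TR*r$, the solution of (7) is
$$X=X^0+R*q,\qquad Y_1=-\dot X^0-\dot R*q,\qquad Y_2=\ddot X^0+\ddot R*q .\tag{A1}$$

By (4) and (8), both choices of $\omega$ satisfy
$$\langle\cdot\rangle^{-3/2}*(\langle\cdot\rangle\omega)\le C\langle\tau\rangle\omega,\qquad \langle\cdot\rangle^{-5/2}*\omega\le C\omega .\tag{A2}$$
They also satisfy $\omega(s)\le C\omega(\tau)$ for $\tau/2\le s\le\tau$. The first bound gives $|X^0|\le CD\langle\tau\rangle\omega$. An integration by parts gives
$$\frac{d}{d\tau}(R*r)=\int_0^{\tau/2}\dot R(\tau-s)r(s)\,ds+R(\tfrac\tau2)r(\tfrac\tau2)+\int_{\tau/2}^\tau R(\tau-s)\dot r(s)\,ds .$$
In the first integral $|\dot R(\tau-s)|\le C\langle\tau\rangle^{-1}\langle\tau-s\rangle^{-3/2}$, so each of the three terms is at most $CD\omega$ in modulus. The second derivative of $R*r$ is $\dot r+\frac d{d\tau}(\dot R*r)$, and the same argument applies with $\dot R$ in place of $R$. Thus $|\dot X^0|+|\ddot X^0|\le CD\omega$. For $Q=q$, the lemma now follows from (A1).

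For $Q=q-\phi Y_2$, Eq. (A1) gives the renewal equation
$$q=q^0+\phi\ddot R*q,\qquad q^0=\phi\ddot X^0+Q .$$
The kernel $\ddot R$ is positive and decreasing, with integral $h_*$. In an $l$-fold convolution at time $\tau$ one argument is at least $\tau/l$, so
$$\ddot R^{*l}(\tau)\le l\,h_*^{l-1}\ddot R(\tau/l)\le C\,l^{9/2}h_*^{l-1}\langle\tau\rangle^{-7/2}.$$
Since $\phi h_*<1$ by (6), the series $W=\sum_{l\ge1}\phi^l\ddot R^{*l}$ is at most $C\langle\tau\rangle^{-7/2}$, and $q=q^0+W*q^0$.

Insert this in (A1). The kernels acting on $q^0$ are $O(\langle\tau\rangle^{-3/2})$ for $X$ and $O(\langle\tau\rangle^{-5/2})$ for $Y$. Equation (A2) bounds the contribution of $\phi\ddot X^0$, and the lemma follows. ∎

## Appendix B: Choice of the spectrum

We prove Lemma 2. Fix $0<b<\pi/2$. Constants in this appendix may depend on $b$. The law $w$ is the image of the density $p(x)$ on $\mathbb R$ under the map $\kappa(x)$, where
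$$\kappa(x)=\frac8{1+\cosh x},\qquad p(x)=\frac4\pi\,\frac{\tanh^2(x/2)}{\cosh^3(x/2)} .$$
In the strip $|\operatorname{Im}x|\le b$ both functions are analytic, and
$$|p|\le Ce^{-3|\operatorname{Re}x|/2},\qquad |\kappa|\asymp e^{-|\operatorname{Re}x|},\qquad |\arg\kappa|\le b .$$

Let $\Lambda=\sqrt{4\pi bn}-4$ and define the odd function
$$\Psi(x)=\frac1{2\pi b}\int_0^x\big(\Lambda+4-\sqrt{u^2+4}\big)\,du .$$
In the strip $|\sqrt{x^2+4}|\le|\operatorname{Re}x|+2$, so
$$2\pi b\operatorname{Re}\Psi'(x)\ge\Lambda+2-|\operatorname{Re}x| .\tag{B1}$$
In particular there is $x_*\in[\Lambda-5,\Lambda]$ at which $\Psi$ is half an odd integer.

Take the points $x_i\in(-x_*,x_*)$ at which $\Psi$ is an integer, and put weight $p(x_i)/\Psi'(x_i)$ at $\kappa(x_i)$. Opposite points give the same atom, and $x=0$ has weight zero. The number of atoms is therefore at most $\Psi(\Lambda)\le(\Lambda^2+8\Lambda)/4\pi b\le n$.

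Let $H=p\,\kappa^je^{-s\kappa}$ with $j\in\{0,1,2\}$. Integrate $H\cot(\pi\Psi)/2i$ around the rectangle $|\operatorname{Re}x|\le x_*$, $|\operatorname{Im}x|\le b$. By (B1), $\operatorname{Im}\Psi$ has the sign of $\operatorname{Im}x$ there, so the only poles are the $x_i$. The residue theorem gives
$$\Big|\sum_i\frac{H(x_i)}{\Psi'(x_i)}-\int_{-x_*}^{x_*}H\,dx\Big|\le2\int_{\Gamma}|H|\,\Big|\frac{e^{2\pi i\Psi}}{1-e^{2\pi i\Psi}}\Big|\,|dx| ,$$
where $\Gamma$ is the upper half of the boundary.

On the horizontal side, (B1) bounds the last factor by $Ce^{|\operatorname{Re}x|-\Lambda}$. On the vertical sides $|\Psi'|\le C$ and $\operatorname{Re}\Psi'\ge c$. Since $\Psi$ starts there from half an odd integer, it stays a fixed distance from the integers, and the factor is bounded.

Adding the tails $|x|>x_*$, the error in $\int\kappa^je^{-s\kappa}dw$ is at most
$$Ce^{-\Lambda}\int_0^\infty e^{-(j+1/2)x}\exp(-cse^{-x})\,dx+Ce^{-(j+3/2)\Lambda}\le Ce^{-\Lambda}\langle s\rangle^{-j-1/2}$$
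for $s\le e^\Lambda$. This is a relative error of at most $Ce^{-\Lambda}\langle s\rangle$. Since $k_j(s)\le C/\langle s\rangle$ for $j=1,2$, we get $|\tilde k_j-k_j|\le Ce^{-\Lambda}$ for $s\le ce^\Lambda$. For larger $s$, both $k_j$ and $\tilde k_j$ are at most $Ce^{-\Lambda}$, because they decrease with $s$.

Normalizing the measure does not change the $\tilde k_j$. Its mean is then $2+O(e^{-\Lambda})$ and its variance is $1+O(e^{-\Lambda})$. Multiplying it by $e^{-s_0\kappa}$ for a suitable real $s_0=O(e^{-\Lambda})$, and normalizing again, makes the mean exactly $2$. This changes the $\tilde k_j$ by $O(e^{-\Lambda})$, since their derivatives are bounded.

We have obtained $\varepsilon\le C\exp(-\sqrt{4\pi bn})$ for every $b<\pi/2$. Letting $b$ tend slowly to $\pi/2$ proves the lemma. ∎
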